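# When Marginal Consensus Attains Centralized Efficiency: A Sharp Bernstein–von Mises Theorem for Networks with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the limiting distribution of Bayesian estimates in a sensor network whose agents store and exchange only marginal densities. We study the marginal density averaging algorithm of Paritosh, Atanasov and Martínez, with smooth non-linear likelihoods, arbitrary overlaps between the agents' variables, and one communication round per measurement. We prove that the estimates are asymptotically Gaussian at the parametric rate if and only if the Kullback–Leibler risk grows quadratically over all locally consistent families of marginals. In that case convergence is almost sure, at a polynomial rate in total variation. The Gaussians are centered at the centralized maximum likelihood estimate, and their covariances solve a log-determinant program. Every agent therefore attains the Cramér–Rao bound of the whole network. The condition holds for anchored relative localization on every connected graph, and reduces to a semidefinite program for generalized linear models.

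## 1 Introduction

A sensor in a large network usually measures only a few of the unknown variables. It is economical to let it keep a probability density function (pdf) over those variables alone, and to let neighbors exchange marginals over the variables they share. The basic question is how much accuracy this gives up against a fusion center that receives every measurement.

*Literature review:* Pooling of neighbor opinions followed by a Bayesian update is analyzed in [2], [3]. Wu and Uribe [4] prove Bernstein–von Mises theorems for geometric pooling, and Kar and Moura [5] construct asymptotically efficient distributed point estimators. In these works every agent stores the entire parameter. The estimator of [6] stores only subsets, but it is restricted to linear models, and its asymptotic covariance depends on how many agents estimate each component.

Marginal density averaging was introduced in [7] and extended to arbitrary variable subsets by Paritosh, Atanasov and Martínez [1]. Their convergence theorem for it concerns tempered likelihoods and assumes a contraction property [1, Conjecture 1], which they verify only for pdfs that factor across variables. It gives no rate or limiting distribution.

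The mixing step is closely related to the log-marginal averaging of Johnson, Malioutov and Willsky [8], a relaxation over locally consistent marginals [10]. For a fixed Gaussian model, they show that matching marginals gives the exact mode and upper bounds on the variances. This is the closest antecedent of the limit found here. Convergence of the discrete zero-temperature iteration is proved in [9]. Gaussian belief propagation has exact means when it converges [11], and [12] studies Gaussian limits of beliefs as the distance from prior factors grows. These works do not treat streaming data.

*Statement of Contributions:* We analyze Algorithm 1 of [1], without the conjecture and without Gaussian, log-concavity or independence assumptions on the estimates.

(i) We introduce *marginal observability* and prove that it implies an almost sure Bernstein–von Mises theorem, centered at the centralized maximum likelihood estimate (Theorem 12).

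(ii) We deduce that each agent's medians are asymptotically efficient for the data of the whole network, and that its credible intervals are conservative (Corollary 13).

(iii) We prove that marginal observability is necessary for any Gaussian limit at the parametric rate, even in probability (Theorem 15).

(iv) We verify the condition in localization problems, reduce it to a finite test in mapping problems, and show that it is strictly stronger than centralized observability.

Section 2 formulates the problem and Section 3 collects tools. Section 4 gives the centralized benchmark. Sections 5 and 6 prove sufficiency and necessity, and Section 7 contains the examples.

## 2 Problem Formulation: Efficiency of Marginal Estimation

Agents $i=1,\dots,n$ estimate a point $x^\star$ in the interior of a compact box $\Theta\subset\mathbb R^d$. We translate coordinates so that $x^\star=0$.

Agent $i$ keeps the coordinates in a set $S_i$, and these sets cover $\{1,\dots,d\}$. Write $S_{ij}=S_i\cap S_j$, $d_i=|S_i|$ and $\bar d=\sum_i d_i$. For a set $B$ of coordinates, $\Theta_B$ is the projection of $\Theta$ and $p^B$ is the marginal of a pdf $p$, with $p^\emptyset=1$. Functions with index $i$ are defined on $\Theta_{S_i}$. Vectors and matrices are padded with zeros when summed over agents.

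**Assumption 1 (Network).** The matrix $A$ is symmetric and stochastic with positive diagonal. The graph with edges $\{i,j\}$, $i\ne j$, $A_{ij}>0$, is connected. For each coordinate, the agents that keep it induce a connected subgraph.

**Assumption 2 (Regularity).** The observations $z_{i,t}\sim q_i(\cdot|0)$ are independent across agents and time. The densities $q_i(z|x)$, taken with respect to a $\sigma$-finite measure, are positive. The map $x\mapsto\log q_i(z|x)$ is $C^3$, and its derivatives of orders one to three are bounded in norm by $L_i(z)$, where $\mathbb E e^{sL_i(z_{i,1})}<\infty$ for all $s$. The priors $p_{i,0}$ are positive and Lipschitz.

This covers smooth measurements in Gaussian noise, and logistic models with bounded features. The algorithm [1, Algorithm 1] is

$$
v_{i,t}=\frac{p_{i,t}}{Z_{i,t}}\prod_j\left(\frac{p_{j,t}^{S_{ij}}}{p_{i,t}^{S_{ij}}}\right)^{A_{ij}},\qquad p_{i,t+1}\propto q_i(z_{i,t+1}|\cdot)\,v_{i,t},\tag{1}
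$$

where $Z_{i,t}$ normalizes $v_{i,t}$.

**Problem 1 (Limit of marginal estimation).** Determine when the pdfs $p_{i,t}$ are asymptotically Gaussian at scale $t^{-1/2}$ around $x^\star$, and identify their centers and covariances.

Let $K_i(x)=\mathrm{KL}[q_i(\cdot|0),q_i(\cdot|x)]$. The Fisher information matrices of agent $i$ and of the network are $J_i=\nabla^2K_i(0)$ and $J=\sum_iJ_i$. For a family $\nu=(\nu_i)$ of probability measures on the sets $\Theta_{S_i}$, define the risk and the squared error

$$
f[\nu]=\sum_i\int K_i\,d\nu_i,\qquad W[\nu]=\sum_i\int|x|^2d\nu_i .
$$

Let $\mathcal L$ be the set of *locally consistent* families, for which $\nu_i$ and $\nu_j$ have the same marginal on $S_{ij}$ for every edge.

**Definition 1 (Marginal observability).** The network is marginally observable if, for some $\kappa>0$,

$$
f[\nu]\ge\kappa\,W[\nu]\qquad\text{for all }\nu\in\mathcal L.\tag{2}
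$$

Restricted to marginals of a joint distribution, (2) is the centralized condition $\sum_iK_i(x_{S_i})\ge\kappa|x|^2$. With cycles, a family in $\mathcal L$ need not come from any joint distribution [13]. Locally consistent positive pdfs are nevertheless fixed by the mixing step. We therefore cannot rely on contraction toward a joint pdf.

Throughout, $C,c>0$ denote constants that depend only on the model, priors and network. We write $b=\log t$. Estimates at time $t$ are asserted for all $t$ beyond a deterministic threshold.

## 3 Exchanges and Convergent Sequences

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use Pinsker's inequality, the bounds $H^2\le\mathrm{KL}$ and $\int|p-q|\le2H$, and the variational inequality $\int\psi\,d\nu\le\mathrm{KL}[\nu,p]+\log\int e^\psi p$. The proofs for this section and the next are in **Appendix A**.

### 3.1 Exchanges and links

**Definition 2 (Exchange).** A family of functions $g=(g_i)$ is an *exchange* if $g_i=\sum_j\lambda_{ij}(x_{S_{ij}})$, where $j$ runs over the neighbors of $i$ and the functions $\lambda_{ij}=-\lambda_{ji}$ are continuous.

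Exchanges form a vector space, and

$$
\sum_i\int g_i\,d\nu_i=0\qquad\text{for all }\nu\in\mathcal L.\tag{3}
$$

In particular, $\sum_ig_i(x_{S_i})=0$ on $\Theta$. Conversely, affine functions with zero sum form an exchange: by Assumption 1, each coefficient can be routed along a spanning tree.

Write $i\sim_Bk$ if $i$ and $k$ are joined by a path, possibly trivial, whose agents all keep every coordinate of $B$. We call $(i,k,B)$ a *link*. A *link representation* of $g$ consists of bounded functions $\lambda^B_{ik}(x_B)=-\lambda^B_{ki}(x_B)$, indexed by links, with $g_i=\sum_{k,B}\lambda^B_{ik}$. For any pdfs $p_i$ and any odd continuous $\phi$, antisymmetry gives

$$
\sum_i\int\sum_{k,B}\phi(\lambda^B_{ik})\,p_i=\frac12\sum_{(i,k,B)}\int\phi(\lambda^B_{ik})\,(p_i^B-p_k^B).\tag{4}
$$

The next lemma turns upper bounds on an exchange into two-sided bounds on its links. It uses the Hoeffding decomposition [14]. A simpler zero-sum argument for discrete weights appears in [9].

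**Lemma 1.** Let $g$ be an exchange, $\rho$ a product probability measure on $\Theta$, and $\bar g_{l,B}=\int g_l\,d\rho_{S_l\setminus B}$. Then $g$ has a link representation with

$$
|\lambda^B_{ik}(x_B)|\le C\max\{\bar g_{l,B'}(x_{B'})^+:\ B'\subseteq B,\ l\sim_{B'}i\},
$$

where $C$ depends only on $n$ and $d$.

**Lemma 2.** Under (2), for each $t\ge1$ there is an exchange $g^\kappa$ with $tK_i+g_i^\kappa\ge\kappa t|x|^2-1$ for all $i$. It has a link representation with $|\lambda^B_{ik}|\le C(1+t|x_B|^2)$.

### 3.2 Consistent covariances

Let $\mathcal C$ be the cone of families of positive semidefinite matrices $\Sigma_i\in\mathbb R^{S_i\times S_i}$ whose $S_{ij}\times S_{ij}$ blocks agree on every edge. The linearized form of (2) is

$$
\sum_i\operatorname{tr}(J_i\Sigma_i)>0\qquad\text{for every nonzero }\Sigma\in\mathcal C.\tag{5}
$$

By compactness, (5) gives $\sum_i\operatorname{tr}(J_i\Sigma_i)\ge\kappa_0\sum_i\operatorname{tr}\Sigma_i$ on $\mathcal C$ for some $\kappa_0>0$.

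**Lemma 3.**

(i) Every $\Sigma\in\mathcal C$ is the covariance family of centered, compactly supported laws whose marginals agree on every edge.

(ii) Condition (2) implies (5).

(iii) Under (5), the program

$$
\min_{\Sigma\in\mathcal C,\ \Sigma_i\succ0}\ \sum_i\big[\operatorname{tr}(J_i\Sigma_i)-\log\det\Sigma_i\big]\tag{6}
$$

has a unique solution $\Sigma^\star$. With $\Omega_i=(\Sigma_i^\star)^{-1}$, the forms $x^\top(\Omega_i-J_i)x$ are an exchange. In particular, $J=\sum_i\Omega_i\succ0$.

### 3.3 Convergent stochastic sequences

Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the observations up to time $t$.

**Lemma 4 (Robbins–Siegmund [16]).** Let $X_t,\chi_t\ge0$ be adapted, with $\mathbb E_tX_{t+1}\le X_t+\chi_t$ and $\sum_t\mathbb E\chi_t<\infty$. Then $X_t$ converges almost surely to a finite limit.

## 4 Centralized Estimation

Define the log-likelihood ratios and scores

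$$
\ell_{i,t}(x)=\sum_{s\le t}\log\frac{q_i(z_{i,s}|x)}{q_i(z_{i,s}|0)},\qquad \xi_{i,t}=\nabla\ell_{i,t}(0),\qquad \xi_t=\sum_i\xi_{i,t}.
$$

Let $\bar L_t=1+\sum_iL_i(z_{i,t})$. The centralized maximum likelihood estimate $\hat x_t$ is any measurable maximizer of $\sum_i\ell_{i,t}$ over $\Theta$. The following two facts are standard.

**Lemma 5.** There is an event $\mathcal A_t'$, determined by the data up to time $t$ and of probability at least $1-Ct^{-4}$, on which $\sum_{s\le t}\bar L_s\le Ct$ and

$$
\sup_x\|\nabla^k(\ell_{i,t}+tK_i)(x)\|\le C\sqrt{tb}\qquad(k=1,2).
$$

On this event, $|\xi_{i,t}|\le C\sqrt{tb}$ and

$$
|\ell_{i,t}+tK_i|\le C\sqrt{tb}\,|x|,\qquad
\big|\ell_{i,t}-\xi_{i,t}^\top x+\tfrac t2x^\top J_ix\big|\le C\big(\sqrt{tb}\,|x|^2+t|x|^3\big).\tag{7}
$$

**Proposition 6.** Assume (2), and set $m_t=J^{-1}\xi_t/t$. On $\mathcal A_t'$ we have $|\hat x_t-m_t|\le Cb/t$. Moreover, $\sqrt t\,\hat x_t\Rightarrow\mathcal N(0,J^{-1})$.

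## 5 Distributed Marginal Estimation

Our **analysis strategy** follows the logarithm of the product of all normalization factors in (1). We first show that mixing decreases this potential by an amount that controls the disagreement (Section 5.1). We then show that this decrement also controls the divergence from a moving Gaussian family (Section 5.2). A supermartingale argument gives almost sure convergence (Section 5.3). The proofs are in **Appendix B**.

### 5.1 Marginal consensus analysis

This subsection does not use (2). Set $\Phi_0=0$ and

$$
D_t=-\sum_i\log Z_{i,t},\qquad
Y_{t+1}=\prod_i\int\frac{q_i(z_{i,t+1}|x)}{q_i(z_{i,t+1}|0)}\,v_{i,t}(x)\,dx,\qquad
\Phi_{t+1}=\Phi_t-D_t+\log Y_{t+1}.
$$

The first result is a quantitative form of the inequality $Z_{i,t}\le1$ used in [1].

**Proposition 7.** We have $D_t\ge0$, and $H^2(p^B_{i,t},p^B_{k,t})\le CD_t$ for every link. Also, $W[v_t]\le C(W[p_t]+D_t)$.

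**Proposition 8.**

(i) The following families are exchanges:

$$
g_i^p=\log\frac{p_{i,t}}{p_{i,0}}-\ell_{i,t}+\frac{\Phi_t}n,\qquad
g_i^v=\log\frac{v_{i,t}}{p_{i,0}}-\ell_{i,t}+\frac{\Phi_t-D_t}n .
$$

(ii) We have $\mathbb E_tY_{t+1}=1$, and the event $\mathcal A_t=\mathcal A_t'\cap\{\Phi_t\le4b\}$ has probability at least $1-Ct^{-4}$.

(iii) On $\mathcal A_t$, all marginals of $p_{i,t}$ and $v_{i,t}$ are at most $e^{Ct}$. Moreover, $|\Phi_t|\le Cb$ and $|g_i^p|,|g_i^v|\le Ct$.

### 5.2 Disagreement and divergence gaps

Assume (2) for the rest of Section 5. The main difficulty is that mixing is not known to preserve any useful regularity. The log-densities are only known to be $O(t)$, while each new measurement creates disagreement of order $t^{-1/2}$. We measure possible spikes by the *height*

$$
h_i(x)=b+t|x|^2+\max\{\log^+p^B_{k,t}(x_B):\ B\subseteq S_i,\ k\sim_Bi\}.
$$

On $\mathcal A_t$ we have $b\le h_i\le Ct$.

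The next estimate is the key step. Its proof tests with a nearly linear function, a device similar to the one used for very weak solutions of elliptic equations [17].

**Proposition 9.** There are $\eta\in(0,\frac12]$ and $C$ with the following property. Let $w:(0,\infty)\to(0,\infty)$ satisfy $|\log(w(s)/w(s'))|\le\eta|\log(s/s')|$, and let $\phi(s)=s\,w(|s|)$, with $\phi(0)=0$. Then, on $\mathcal A_t$,

$$
\sum_i\int\phi(h_i)\,p_{i,t}\le C\big(\phi(t)D_t+\phi(b)\big).
$$

Taking $w=1$ and using Proposition 7 gives

$$
W[v_t]\le C(D_t+b/t).\tag{8}
$$

Taking $M=t^{1/4}$ and $w(s)=\min(s/M,M/s)^\eta$, Markov's inequality gives

$$
M\sum_ip_{i,t}(h_i>M)\le C\big(t^{1-3\eta/4}D_t+t^{-\eta/5}\big).\tag{9}
$$

Let $\gamma_{i,t}$ be the pdf of $\mathcal N((m_t)_{S_i},\Sigma_i^\star/t)$, and let $\bar\gamma_{i,t}$ be this pdf conditioned on $\Theta_{S_i}$. Define

$$
\Phi_t^\star=\frac{\xi_t^\top J^{-1}\xi_t}{2t}+\sum_i\Big[\log p_{i,0}(0)-\frac12\log\det\frac{t\Omega_i}{2\pi}\Big],\qquad G_t=\Phi_t-\Phi_t^\star .
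$$

On $\mathcal A_t$ we have $|G_t|\le Cb$.

**Proposition 10.** Let $\delta=\eta/6$. On $\mathcal A_t$,

$$
\Big|G_t-\sum_i\mathrm{KL}[\bar\gamma_{i,t},p_{i,t}]\Big|\le t^{-1/3},\qquad
\Big|G_t-D_t-\sum_i\mathrm{KL}[\bar\gamma_{i,t},v_{i,t}]\Big|\le t^{-1/3},\tag{10}
$$

and

$$
G_t\le t^{1-\delta}D_t+t^{-\delta}.\tag{11}
$$

Thus mixing closes the gap on a time scale of at most $t^{1-\delta}$, while the Gaussian target changes on the time scale $t$.

### 5.3 Almost sure convergence

Set $\alpha=\delta/2$ and $U_t=G_t+t^{-\alpha}$. By (10), $U_t\ge\frac12t^{-\alpha}$ on $\mathcal A_t$.

**Proposition 11.** There is $\epsilon\in(0,1)$ such that $F(u)=((e^u-1)^+)^{1+\epsilon}$ satisfies, on $\mathcal A_t$,

$$
\mathbb E_tF(U_{t+1})\le F\big(U_t-\tfrac12D_t+Cb/t\big)+t\,\mathbb P_t(\mathcal A_{t+1}^c).
$$

**Theorem 12 (Bernstein–von Mises).** Under Assumptions 1–2 and marginal observability, there is $c>0$ such that, almost surely, for every agent $i$,

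$$
\big\|p_{i,t}-\mathcal N\big((\hat x_t)_{S_i},\ \Sigma_i^\star/t\big)\big\|_{TV}=O(t^{-c}).
$$

Here $\hat x_t$ is the centralized maximum likelihood estimate and $\Sigma^\star$ solves (6).

The limit depends neither on the priors nor on the values of the positive weights $A_{ij}$.

**Corollary 13 (Efficiency and coverage).** Under the same hypotheses, let $\tilde x_{i,t}$ be the vector of coordinate medians of $p_{i,t}$. Then $\tilde x_{i,t}-(\hat x_t)_{S_i}=O(t^{-1/2-c})$ almost surely, and

$$
\sqrt t\,(\tilde x_{i,t}-x^\star_{S_i})\Rightarrow\mathcal N\big(0,(J^{-1})_{S_iS_i}\big).
$$

Moreover, $\Sigma_i^\star\succeq(J^{-1})_{S_iS_i}$. Equal-tailed credible intervals for linear functions of $x_{S_i}$ therefore have asymptotic coverage at least their nominal level.

## 6 Necessity of Marginal Observability

Call the estimates *asymptotically Gaussian* if there are matrices $\Gamma_i\succ0$ and random centers $\mu_{i,t}$, with $\sqrt t\,\mu_{i,t}$ bounded in probability, such that

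$$
\|p_{i,t}-\mathcal N(\mu_{i,t},\Gamma_i/t)\|_{TV}\to0\quad\text{in probability, for every }i.
$$

We first derive a truncated version of (2), and then remove the truncation by iterating over scales. The proofs for this section and the next are in **Appendix C**.

**Proposition 14.** Suppose the estimates are asymptotically Gaussian. There is a constant $C_\ast$, and for every $R\ge1$ a number $\sigma_R>0$, such that for $0<\sigma\le\sigma_R$ and $\nu\in\mathcal L$,

$$
f[\nu]\le\sigma^2\quad\Longrightarrow\quad\sum_i\int\min(|x|^2,R^2\sigma^2)\,d\nu_i\le C_\ast\sigma^2 .
$$

**Theorem 15.** Under Assumptions 1–2, the estimates generated by (1) are asymptotically Gaussian if and only if the network is marginally observable.

In particular, a Gaussian limit in probability for one choice of priors implies the almost sure, efficient limit of Theorem 12 for all admissible priors.

## 7 Verifying Marginal Observability

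**Proposition 16.**

(i) Suppose the coordinates are partitioned into $B_1,\dots,B_m$, and for each $l$ some agent $i$ has $B_l\subseteq S_i$ and

$$
|x_{B_l}|^2\le C\big(K_i(x)+|x_{S_i\cap(B_1\cup\dots\cup B_{l-1})}|^2\big)\quad\text{on }\Theta_{S_i}.
$$

Then the network is marginally observable.

(ii) Suppose $K_i(x)\ge c\,x^\top J_ix$ on $\Theta_{S_i}$ for all $i$. Then marginal observability is equivalent to (5).

### Distributed Relative Localization: An Example

As in [1], each node keeps its own position and those of its neighbors, and one node is an anchor. Node $i$ measures $y_{ij}(x_i,x_j)$ in Gaussian noise for each neighbor $j$. Suppose that $y_{ij}$ is $C^3$ and

$$
|y_{ij}(x_i,x_j)-y_{ij}(x_i',x_j)|\ge c|x_i-x_i'|.
$$

This includes the relative positions $x_i-x_j$ of [1]. Ordering the nodes by graph distance from the anchor verifies Proposition 16(i). Every node thus attains the centralized Cramér–Rao bound on every connected graph, including the information carried by cycles.

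### Distributed Mapping: An Example

Consider the logistic kernel model of [1], with bounded features $\varphi_i$. On the compact domain, $\nabla^2K_i$ lies between two positive multiples of $\mathbb E[\varphi_i\varphi_i^\top]$, so Proposition 16(ii) applies. It also applies to linear Gaussian measurements. In both cases, the estimates are asymptotically Gaussian exactly when the semidefinite program

$$
\min\Big\{\sum_i\operatorname{tr}(J_i\Sigma_i):\ \Sigma\in\mathcal C,\ \sum_i\operatorname{tr}\Sigma_i=1\Big\}
$$

has positive value.

### Centralized Observability Is Not Enough: An Example

Three mutually adjacent agents measure $x_1+x_2$, $x_2+x_3$ and $x_3+x_1$ in Gaussian noise. Each keeps the two variables it measures. Then $J\succ0$, so the centralized problem is regular. However, the family

$$
\Sigma_i=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
$$

lies in $\mathcal C$ and violates (5). By Lemma 3(ii) and Theorem 15, no admissible priors or weights make the estimates asymptotically Gaussian.

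## 8 Conclusion

Marginal density averaging has a Gaussian limit at the parametric rate exactly when the risk grows quadratically over locally consistent marginals. When it does, local storage and one communication round per measurement cost nothing in first-order accuracy. The results concern exact density updates in correctly specified models on compact domains. The exponent in Theorem 12 depends on the model and network and has not been optimized.

## Appendix A: Exchanges and Centralized Estimation

**Proof of Lemma 1.** Define the Hoeffding components

$$
g_{l,B}=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,\bar g_{l,B'},\qquad\text{so that}\qquad\bar g_{l,B}=\sum_{B'\subseteq B}g_{l,B'}.
$$

The $B$-component of an edge function $\lambda_{lj}$ vanishes unless $B\subseteq S_{lj}$. In that case $l\sim_Bj$, and it cancels the $B$-component of $\lambda_{jl}$. Hence

$$
\sum_{l\sim_Bi}g_{l,B}=0.\tag{12}
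$$

Let $M_{i,B}$ be the maximum in the statement. If $l\sim_Bi$ and $B'\subseteq B$, then $M_{l,B'}\le M_{i,B}$.

We show by induction on $|B|$ that $|g_{l,B}|\le CM_{i,B}$ for all $l\sim_Bi$. The induction hypothesis, which is vacuous for $B=\emptyset$, gives

$$
g_{l,B}\le\bar g_{l,B}+\sum_{B'\subsetneq B}|g_{l,B'}|\le CM_{i,B}.
$$

The lower bound then follows from (12). Finally, set

$$
\lambda^B_{ik}=\frac{g_{i,B}-g_{k,B}}{\#\{l:l\sim_Bi\}}.
$$

By (12), $\sum_k\lambda^B_{ik}=g_{i,B}$. Summing over $B\subseteq S_i$ gives $g_i$. ∎

**Proof of Lemma 2.** Consider $\sum_i\int(tK_i-\kappa t|x|^2+g_i)\,d\nu_i$, where $g$ is an exchange and $\nu$ is any family of probability measures. This expression is affine and continuous in each argument, and the set of families $\nu$ is convex and weakly compact. By the minimax theorem [15], the supremum over $g$ and the minimum over $\nu$ can be interchanged.

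The supremum over $g$ is infinite if $\nu\notin\mathcal L$. It is nonnegative if $\nu\in\mathcal L$, by (2) and (3). Some exchange $g^\kappa$ therefore satisfies

$$
\sum_i\min_x\big(tK_i-\kappa t|x|^2+g_i^\kappa\big)\ge-1 .
$$

Adding constants with zero sum makes these minima equal, so each is at least $-1$. In particular, $-g_i^\kappa\le1+tK_i\le1+Ct|x|^2$. Apply Lemma 1 to $-g^\kappa$, with $\rho$ the point mass at $0$. ∎

**Proof of Lemma 3.** (i) Let $u$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Choose $d_i\times d$ matrices $P_i$ with $P_iP_i^\top=\Sigma_i$. The law of $Pu$ depends only on $PP^\top$, so the laws of $P_iu$ have the required properties.

(ii) Dilate these laws by a small factor $s$. Then

$$
f=\tfrac{s^2}2\sum_i\operatorname{tr}(J_i\Sigma_i)+O(s^3),\qquad W=s^2\sum_i\operatorname{tr}\Sigma_i.
$$

Apply (2) and let $s\to0$.

(iii) The identity matrices are feasible. The objective is strictly convex and is at least $\sum_i[\kappa_0\operatorname{tr}\Sigma_i-\log\det\Sigma_i]$. Its sublevel sets are thus compact sets of positive definite families, and a unique minimizer exists.

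The Lagrange conditions read $\Omega_i-J_i=\sum_j\Lambda_{ij}$, where the symmetric matrices $\Lambda_{ij}=-\Lambda_{ji}$ are supported on $S_{ij}\times S_{ij}$. This is the exchange property. Summing over $i$ gives $J=\sum_i\Omega_i$, which is positive definite because the $S_i$ cover all coordinates. ∎

**Proof of Lemma 5.** The bound on $\sum_s\bar L_s$ is a Chernoff bound. For fixed $x$, each entry of $\nabla^k(\ell_{i,t}+tK_i)(x)$ is a sum of centered i.i.d. variables dominated by $L_i+\mathbb EL_i$. By Bernstein's inequality, its modulus exceeds $C\sqrt{tb}$ with probability at most $2t^{-d-4}$, for suitable $C$.

Take a union bound over a grid of mesh $1/t$. Between grid points these derivatives change by at most $C$, by the bound on $\sum_s\bar L_s$. The remaining claims follow from Taylor's formula, since $\ell_{i,t}(0)=K_i(0)=0$ and $\nabla K_i(0)=0$. ∎

**Proof of Proposition 6.** Apply (2) to point masses and use (7):

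$$
0\le\sum_i\ell_{i,t}(\hat x_t)\le-\kappa t|\hat x_t|^2+C\sqrt{tb}\,|\hat x_t|.
$$

Thus $|\hat x_t|\le C\sqrt{b/t}$, and $\hat x_t$ is interior. The first-order condition gives $0=\xi_t-tJ\hat x_t+O(b)$. The increments of $\xi_t$ are i.i.d. and centered with covariance $J$, so the central limit theorem applies. ∎

## Appendix B: Convergence Analysis of Marginal Estimation

We omit the index $t$ where it is fixed.

**Proof of Proposition 7.** Fix $i$ and let $y_j=p_j^{S_{ij}}/p_i^{S_{ij}}$. Then $y_i=1$ and $\int y_jp_i=1$. The arithmetic–geometric mean inequality gives

$$
\sum_jA_{ij}y_j-\prod_jy_j^{A_{ij}}\ \ge\ \sum_jA_{ij}y_j-\Big(\sum_jA_{ij}\sqrt{y_j}\Big)^2\ \ge\ A_{ii}\sum_jA_{ij}(\sqrt{y_j}-1)^2 .
$$

Integrating against $p_i$,

$$
-\log Z_i\ge1-Z_i\ge A_{ii}\sum_jA_{ij}H^2\big(p_i^{S_{ij}},p_j^{S_{ij}}\big).
$$

Marginalization does not increase $H$. The triangle inequality along a path then proves the claim for links.

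Next, $Z_iv_i\le p_i\big(2+2\sum_jA_{ij}(\sqrt{y_j}-1)^2\big)$. If $D\le1$, then $Z_i\ge e^{-1}$, and integrating $|x|^2$ gives the bound on $W[v]$. If $D>1$, that bound follows from the boundedness of $\Theta$. ∎

**Proof of Proposition 8.** (i) At time zero, $g^p=0$. The mixing step adds

$$
\sum_jA_{ij}\log\big(p_j^{S_{ij}}/p_i^{S_{ij}}\big)-\log Z_i-D/n.
$$

The first term is an exchange because $A$ is symmetric, and the constants have zero sum. The likelihood update adds only constants with zero sum.

(ii) Independence across agents and Fubini's theorem give $\mathbb E_tY_{t+1}=1$. Since $D_t\ge0$, we have $\mathbb Ee^{\Phi_t}\le1$. Now use Markov's inequality.

(iii) Let $\beta_t$ be the largest Lipschitz constant of the functions $\log p_{i,t}$. On a product domain, marginalization does not increase the Lipschitz constant of a log-density. Hence $\log v_{i,t}$ is $3\beta_t$-Lipschitz, and $\beta_{t+1}\le3\beta_t+\bar L_{t+1}$. On $\mathcal A_t$ this gives $\beta_t\le Ct\,3^t$.

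A pdf on a fixed box whose logarithm is $\beta$-Lipschitz, with $\beta\ge1$, is at most $C\beta^d$. To see this, integrate it over the points within distance $1/\beta$ of its maximum. This proves the bound $e^{Ct}$. It follows that $g_i^p,g_i^v\le Ct$, and the lower bounds follow because each family has zero sum.

Finally, let $\rho$ be uniform on $[0,1/t]^d$, where $|\ell_{i,t}|\le C$. By (3) and Jensen's inequality,

$$
\Phi_t=\sum_i\int(\ell_{i,t}+\log p_{i,0}-\log p_{i,t})\,d\rho\ge-C-\bar d\,b.\qquad∎
$$

**Proof of Proposition 9.** Call an exchange *tame* if it has a link representation with $|\lambda^B_{ik}(x_B)|\le Ch_i(x)$ for all links and all $x\in\Theta_{S_i}$. Sums of tame exchanges are tame.

*Step 1: a tame exchange.* By (7), $g_l^p\le\log p_l+C(b+t|x|^2)$. With $\rho$ uniform on $[0,1/t]^d$, Jensen's inequality gives

$$
\bar g^p_{l,B}\le\log p_l^B+C(b+t|x_B|^2).
$$

By Lemma 1, $g^p$ is tame. By Lemma 2, so is $g=g^p+g^\kappa$. Let $\lambda^B_{ik}$ be its links. Lemma 2, (7) and $|\Phi_t|\le Cb$ give

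$$
g_i\ge\log p_i+\tfrac\kappa2t|x|^2-Cb.\tag{13}
$$

*Step 2: comparison with the height.* Let $N_i$ be the set of $x$ such that, for some link $(i,k,B)$,

$$
p_k^B(x_B)>4p_i^B(x_B)\qquad\text{or}\qquad p_i(x)<t^{-2}p_i^B(x_B).
$$

In the first case, $p_i^B\le\big((p_k^B)^{1/2}-(p_i^B)^{1/2}\big)^2$. The second case has $p_i$-probability at most $Ct^{-2}$. Proposition 7 therefore gives $p_i(N_i)\le C(D+t^{-2})$.

Outside $N_i$, every link satisfies $\log p_k^B\le\log p_i+2b+\log4$. The case $B=\emptyset$ shows that the right side is nonnegative, so it also bounds $\log^+p_k^B$. With $c_1=\min(1,\kappa/2)$, (13) yields

$$
g_i\ge c_1h_i-Cb\qquad\text{outside }N_i.\tag{14}
$$

*Step 3: a non-linear test function.* The function $\phi$ is odd and increasing, and $\phi(ys)\le y^{3/2}\phi(s)$ for $y\ge1$ and $s>0$. If $h>0$ and $0<y=|s|/h\le C$, then

$$
|\phi(s)-s\,w(h)|\le\phi(h)\,y\big(e^{\eta|\log y|}-1\big)\le C'\eta\,\phi(h),
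$$

with $C'$ independent of $\eta\le\frac12$. The final bound also holds for $s=0$. Thus $\psi_i=\sum_{k,B}\phi(\lambda^B_{ik})$ satisfies

$$
\psi_i\ge w(h_i)(g_i-C\eta h_i).
$$

Fix $\eta$ so that $C\eta\le c_1/2$. By (14), outside $N_i$,

$$
\psi_i\ge w(h_i)\big(\tfrac{c_1}2h_i-Cb\big)\ge\tfrac{c_1}4\phi(h_i)-C\phi(b).
$$

For the last step, either $\frac{c_1}4h_i\ge Cb$, or $h_i$ is comparable to $b$. On $N_i$ we use $|\psi_i|+\phi(h_i)\le C\phi(t)$. Since $t^{-2}\phi(t)\le\phi(b)$, the sum $T=\sum_i\int\phi(h_i)p_i$ satisfies

$$
\tfrac{c_1}4T\le\sum_i\int\psi_ip_i+C\phi(t)D+C\phi(b).\tag{15}
$$

*Step 4: summation by parts.* For every $\tau>0$,

$$
|p-q|\le\tau(p+q)+\tfrac1{2\tau}(\sqrt p-\sqrt q)^2.
$$

Also, $|\phi(\lambda^B_{ik})|$ is bounded by each of $C\phi(h_i)$, $C\phi(h_k)$ and $C\phi(t)$. By (4) and Proposition 7,

$$
\sum_i\int\psi_ip_i\le C\tau T+C\tau^{-1}\phi(t)D.
$$

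Choose $\tau$ small and absorb $C\tau T$ into the left side of (15). ∎

**Proof of Proposition 10.** Define

$$
g_i^\gamma=\log p_{i,0}(0)+\xi_{i,t}^\top x-\tfrac t2x^\top J_ix-\log\gamma_i-\Phi_t^\star/n .
$$

Its quadratic part $\frac t2x^\top(\Omega_i-J_i)x$ is an exchange by Lemma 3. Its linear coefficients sum to $\xi_t-tJm_t=0$. Its constants sum to zero by the definition of $\Phi_t^\star$. Hence $g^\gamma$ is an exchange. Since $|g_i^\gamma|\le C(b+t|x|^2)$, Lemma 1 with the point mass at $0$ shows that it is tame.

By (7) and the regularity of the priors,

$$
g_i^p+g_i^\gamma=\log\frac{p_i}{\gamma_i}+\frac Gn+r_i,\qquad|r_i|\le C\big(|x|+\sqrt{tb}\,|x|^2+t|x|^3\big).\tag{16}
$$

*Proof of (10).* The Gaussians $\gamma_i$ have matching marginals on every edge. Projecting each coordinate onto its interval gives a family in $\mathcal L$ within total variation distance $Ce^{-ct}$ of $(\bar\gamma_i)$. The left side of (16) is $O(t)$, so (3) gives

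$$
\sum_i\int(g_i^p+g_i^\gamma)\,\bar\gamma_i=O(te^{-ct}).
$$

Moreover, $\int|r_i|\bar\gamma_i\le Cb^{3/2}t^{-1/2}$, and $\log(\bar\gamma_i/\gamma_i)=O(e^{-ct})$ on $\Theta_{S_i}$. This proves the first bound. The second follows in the same way, with $g^v$, $v_i$ and $G-D$ in place of $g^p$, $p_i$ and $G$.

*Proof of (11).* Take links of $g^p+g^\gamma$ bounded by $C_1h_i$, and let $M=t^{1/4}$. Clip each link to $[-C_1M,C_1M]$, and let $\psi_i$ be the sum of the clipped links at agent $i$. Clipping is odd, so (4) and Proposition 7 give

$$
\sum_i\int\psi_ip_i\le CM\sqrt D .
$$

On $T_i=\{h_i\le M\}$ no clipping occurs, so $\psi_i$ is given by (16). There we have $|x|\le t^{-3/8}$, hence $|r_i|\le Ct^{-1/8}$. Elsewhere $|\psi_i|\le CM$. Also,

$$
\int_{T_i}p_i\log\frac{p_i}{\gamma_i}\ge p_i(T_i)-\gamma_i(T_i)\ge-p_i(T_i^c).
$$

Since $|G|\le M$, these bounds give

$$
G\le CM\sqrt D+CM\sum_ip_i(T_i^c)+Ct^{-1/8}.
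$$

Now use (9) and $M\sqrt D\le t^{3/4}D+t^{-1/4}$. The exponent $\delta=\eta/6$ is smaller than each of $\frac14$, $\frac{3\eta}4$, $\frac\eta5$ and $\frac18$, so the constants are absorbed for large $t$. ∎

**Proof of Proposition 11.** Put

$$
U=U_t-D_t,\qquad\Delta=\Phi^\star_{t+1}-\Phi_t^\star,\qquad Y=Y_{t+1},\qquad Q=Ye^{-\Delta}.
$$

Then $U_{t+1}\le U+\log Q$. By (10),

$$
\tfrac12t^{-\alpha}+\sum_i\mathrm{KL}[\bar\gamma_i,v_i]\le U\le Cb.\tag{17}
$$

*Step 1: moments of $Q$.* Write $L=\bar L_{t+1}\ge1$, $s_i=\xi_{i,t+1}-\xi_{i,t}$ and $s=\sum_is_i$. Then

$$
\Delta=\frac{2s^\top J^{-1}\xi_t+s^\top J^{-1}s}{2(t+1)}-\frac{\xi_t^\top J^{-1}\xi_t}{2t(t+1)}-\frac{\bar d}2\log\Big(1+\frac1t\Big).
$$

Thus $\Delta=s^\top m_t+O(L^2b/t)$ and $\Delta\ge-CL$. It follows that

$$
e^{-\Delta}=1-s^\top m_t+O(e^{CL}b/t).\tag{18}
$$

The ratios $\zeta_i(x)=q_i(z_{i,t+1}|x)/q_i(z_{i,t+1}|0)$ satisfy

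$$
|\zeta_i-1|\le e^{CL}|x|,\qquad|\zeta_i-1-s_i^\top x|\le e^{CL}|x|^2.
$$

The pdf $\bar\gamma_i$ has mean $(m_t)_{S_i}+O(e^{-ct})$ and second moment $O(b/t)$. Therefore

$$
Y^\gamma:=\prod_i\int\zeta_i\bar\gamma_i=1+s^\top m_t+O(e^{CL}b/t).
$$

By (18), the first-order terms cancel in the product, and $Y^\gamma e^{-\Delta}=1+O(e^{CL}b/t)$.

By the Cauchy–Schwarz inequality, (8) and (17),

$$
\begin{aligned}
|Y-Y^\gamma|^2&\le e^{CL}\sum_i\Big(\int|x|\,|v_i-\bar\gamma_i|\Big)^2\\
&\le e^{CL}\sum_iH^2(v_i,\bar\gamma_i)\int|x|^2(v_i+\bar\gamma_i)\\
&\le e^{CL}\min(1,U)\,(D+b/t).
\end{aligned}
$$

Since $b/t\le\min(1,U)$ and $L$ has all exponential moments,

$$
\mathbb E_t(Q-1)^2\le C\min(1,U)\,(D+b/t).\tag{19}
$$

For the first moment, write

$$
Q-1=(Y-1)+(e^{-\Delta}-1)+(Y-1)(e^{-\Delta}-1).
$$

The first term has conditional mean zero. The second has conditional mean $O(b/t)$ by (18). The third is at most $e^{CL}\sqrt{W[v]\,b/t}$ in modulus. By (8) and Young's inequality,

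$$
\mathbb E_t(Q-1)\le\tfrac14D+Cb/t.\tag{20}
$$

*Step 2: drift of $F$.* For $0<\epsilon<1$ and every real $y$,

$$
((1+y)^+)^{1+\epsilon}\le(1+y)(1+\epsilon y)+(1+y)^-.
$$

For $y\ge-1$ this is Bernoulli's inequality. For $y<-1$ the right side equals $\epsilon y(1+y)>0$.

Let $X=e^U-1>0$. Apply the inequality with $y=e^U(Q-1)/X$, so that $X(1+y)=e^UQ-1$, and multiply by $X^{1+\epsilon}$. This gives

$$
F(U_{t+1})\le F(U)+F'(U)(Q-1)+\epsilon X^{\epsilon-1}e^{2U}(Q-1)^2+X^\epsilon(1-e^UQ)^+ .
$$

The last term vanishes on $\mathcal A_{t+1}$, where $U+\log Q\ge U_{t+1}>0$. By (17), it is always at most $t$ if $\epsilon$ is small. Moreover,

$$
X^{\epsilon-1}e^{2U}\le\frac{F'(U)}{1-e^{-U}}\le\frac{2F'(U)}{\min(1,U)}.
$$

Fixing $\epsilon$ small and using (19) and (20), we obtain

$$
\mathbb E_tF(U_{t+1})\le F(U)+F'(U)\big(\tfrac12D+Cb/t\big)+t\,\mathbb P_t(\mathcal A^c_{t+1}).
$$

By convexity, the first two terms sum to at most $F(U+\frac12D+Cb/t)$, as claimed. ∎

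**Proof of Theorem 12.** Fix a large $t_0$. For $t\ge t_0$, let

$$
V_t=F(U_t)\,\mathbf 1\{\mathcal A_{t_0}\cap\dots\cap\mathcal A_t\},\qquad\theta_t=\tfrac12t^{\delta-1}.
$$

The variable $V_{t_0}$ is bounded. By (11), $\frac12D_t\ge\theta_t(U_t-2t^{-\alpha})$ on $\mathcal A_t$. Since $Cb/t\le\theta_tt^{-\alpha}$,

$$
U_t-\tfrac12D_t+Cb/t\le(1-\theta_t)U_t+3\theta_tt^{-\alpha}.
$$

Proposition 11, the convexity of $F$ and Proposition 8(ii) give

$$
\mathbb EV_{t+1}\le(1-\theta_t)\mathbb EV_t+C\theta_tt^{-\alpha(1+\epsilon)}+Ct^{-3}.
$$

Because $t\theta_t\to\infty$, induction gives $\mathbb EV_t=O(t^{-\alpha(1+\epsilon)})$.

For the almost sure statement, apply Proposition 11 again and discard the term $-\frac12D_t$. On $\mathcal A_t$ we have $Cb/t\le\min(1,U_t)$, so $F'(U_t+Cb/t)\le CF'(U_t)$. Also, $F'=(1+\epsilon)(F+F^{\epsilon/(1+\epsilon)})$. Therefore

$$
\mathbb E_tV_{t+1}\le V_t+C\frac bt\big(V_t+V_t^{\epsilon/(1+\epsilon)}\big)+t\,\mathbb P_t(\mathcal A^c_{t+1}).
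$$

By Jensen's inequality, the terms added to $V_t$ have expectation $O(b\,t^{-1-\alpha\epsilon})$. Together with the bound on $\mathbb EV_t$, this shows that $t^{\alpha\epsilon/2}V_t$ satisfies the hypotheses of Lemma 4. Hence $V_t=O(t^{-\alpha\epsilon/2})$ almost surely.

By the Borel–Cantelli lemma, almost surely there is an integer $t_0$ such that $\mathcal A_t$ holds for all $t\ge t_0$. Since $U_t^{1+\epsilon}\le F(U_t)$ on $\mathcal A_t$, (10) gives

$$
\sum_i\mathrm{KL}[\bar\gamma_{i,t},p_{i,t}]=O(t^{-c})\qquad\text{almost surely}.
$$

Apply Pinsker's inequality. Replacing $\bar\gamma_{i,t}$ by $\gamma_{i,t}$ costs $O(e^{-ct})$ in total variation. Moving the center from $m_t$ to $\hat x_t$ costs $O(b/\sqrt t)$, by Proposition 6. ∎

**Proof of Corollary 13.** A total variation error $O(t^{-c})$ moves any fixed quantile of a Gaussian by $O(t^{-c})$ standard deviations. With Proposition 6, this proves the claims on medians.

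Since $J=\sum_k\Omega_k$, for every $x\in\mathbb R^{S_i}$,

$$
x^\top\big((J^{-1})_{S_iS_i}\big)^{-1}x=\min_{y:\,y_{S_i}=x}y^\top Jy\ge x^\top\Omega_ix .
$$

Inverting gives the covariance bound. The credible intervals are thus asymptotically centered at the maximum likelihood estimate and at least as wide as the centralized confidence intervals. ∎

## Appendix C: Necessity and Verification

We first show that

$$
K_i(y)\le2K_i(x)+C|x-y|^2\qquad\text{for all }x,y\in\Theta_{S_i}.\tag{21}
$$

Assumption 2 gives $q_i(z|x)\le e^{CL_i(z)}q_i(z|0)$, which justifies differentiation under the integral. The score at $x$ has mean zero under $q_i(\cdot|x)$, so

$$
\nabla K_i(x)=\int\nabla\log q_i(z|x)\,\big(q_i(z|x)-q_i(z|0)\big)\,dz .
$$

The Cauchy–Schwarz inequality and $H^2\le\mathrm{KL}$ give $|\nabla K_i|\le C\sqrt{K_i}$. Taylor's formula now gives (21).

**Proof of Proposition 14.** In this proof, constants do not depend on $R$ or $\nu$.

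*Step 1: an upper bound on the potential.* Since $g^p$ has zero sum,

$$
e^{\Phi_t}\prod_ip_{i,t}(x_{S_i})=\prod_ip_{i,0}(x_{S_i})\,e^{\ell_{i,t}(x_{S_i})}.
$$

Average both sides over the cube $[0,t^{-1/2}]^d$. The average of the right side has expectation at most $C$.

When $|\mu_{i,t}|\le Ct^{-1/2}$, the pdf of $\mathcal N(\mu_{i,t},\Gamma_i/t)$ is at least $2ct^{d_i/2}$ on the projected cube. The fraction of that cube on which $p_{i,t}<ct^{d_i/2}$ is then at most $1/c$ times the total variation error. This error tends to zero in probability. Hence, with probability at least $0.95$ for large $t$, the average of $\prod_ip_{i,t}$ is at least $c't^{\bar d/2}$. By Markov's inequality, with probability at least $0.9$,

$$
\Phi_t\le-\tfrac{\bar d}2\log t+C.\tag{22}
$$

*Step 2: smoothing.* Let $f[\nu]\le\sigma^2$ and $t=\lfloor\sigma^{-2}\rfloor$. Let $\tilde\nu_i$ be the law of

$$
(1-t^{-1/2})x+t^{-1/2}y,
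$$

where $x\sim\nu_i$ and $y$ is independent and uniform on $\Theta_{S_i}$. Then $\tilde\nu\in\mathcal L$, and $\tilde\nu_i$ has a pdf bounded by $Ct^{d_i/2}$. By (21), $f[\tilde\nu]\le C/t$.

Put $I_i=\int\ell_{i,t}\,d\tilde\nu_i$. Applying (3) to $g^p$ gives

$$
\sum_i\mathrm{KL}[\tilde\nu_i,p_{i,t}]=\sum_i\mathrm{KL}[\tilde\nu_i,p_{i,0}]-\sum_iI_i+\Phi_t .
$$

The first sum on the right is at most $\frac{\bar d}2\log t+C$. We have $\mathbb EI_i\ge-C$, and $\mathbb Ee^{I_i}\le1$ by Jensen's inequality, so $\mathbb E|I_i|\le C$. With (22), the left side is at most $C$ with probability at least $0.8$.

*Step 3: the moment bound.* Let $\psi=c\min(t|x|^2,R^2)$. Choose $c$ so small that $e^{ct|x|^2}$ has bounded integral under $\mathcal N(\mu_{i,t},\Gamma_i/t)$ whenever $|\mu_{i,t}|\le Ct^{-1/2}$.

For $t$ large in terms of $R$, with probability at least $0.9$, the centers satisfy this bound and all total variation errors are at most $e^{-cR^2}$. On that event, $\int e^\psi p_{i,t}\le C$. This event intersects the event of Step 2. The variational inequality on the intersection gives the deterministic bound $\sum_i\int\psi\,d\tilde\nu_i\le C$.

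Smoothing moves points by at most $Ct^{-1/2}$, so $\sum_i\int\min(t|x|^2,R^2)\,d\nu_i\le C$. The claim follows because $\sigma^2\le1/t\le2\sigma^2$. ∎

**Proof of Theorem 15.** Sufficiency follows from Theorem 12 and Proposition 6. Suppose now that the estimates are asymptotically Gaussian.

*Step 1: condition (5) holds.* Let $\Sigma\in\mathcal C$ satisfy $\sum_i\operatorname{tr}(J_i\Sigma_i)=0$, and fix $\tau>0$. Dilate the laws of Lemma 3(i) by $\tau\sigma$. They are supported in a ball of radius $R\sigma$, for some $R$ independent of $\sigma$. Their risk is $O(\tau^3\sigma^3)$, which is at most $\sigma^2$ for small $\sigma$. Proposition 14 gives $\tau^2\sum_i\operatorname{tr}\Sigma_i\le C_\ast$. Since $\tau$ is arbitrary, $\Sigma=0$.

*Step 2: an inequality between scales.* Fix $\nu\in\mathcal L$ and any number $f_0>f[\nu]$. Define

$$
N(r)=\sum_i\nu_i(|x|_\infty>r),\qquad\omega(r)=r^2N(r).
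$$

Let $\nu_i^r$ be the image of $\nu_i$ under the map that sets to zero every coordinate of modulus at most $r$. Let $\delta_0$ be the point mass at $0$, and put

$$
\theta=N(r)+f_0/r^2,\qquad\nu_i'=\delta_0+\theta^{-1}(\nu_i^r-\delta_0).
$$

Each $\nu_i'$ is a probability measure, because $\nu_i^r$ has mass at most $\theta$ away from $0$. The map acts coordinatewise, so $\nu'\in\mathcal L$. By (21),

$$
f[\nu']\le\theta^{-1}\big(2f_0+Cr^2N(r)\big)\le C_2^2r^2
$$

for a constant $C_2\ge1$. For $s\ge r$ we have $\sum_i\nu_i'(|x|_\infty>s)=N(s)/\theta$. Apply Proposition 14 to $\nu'$ with $\sigma=C_2r$, and write the truncated moment as an integral of tail probabilities. This gives

$$
\int_r^{Rr}\omega(s)\frac{ds}s\le C_3\big(\omega(r)+f_0\big)\qquad\text{for }0<r\le\sigma_R/C_2,\tag{23}
$$

where $C_3$ does not depend on $R$, $\nu$ or $f_0$.

*Step 3: iteration.* Fix $R=2e^{2C_3}$, so that $\int_{2r}^{Rr}ds/s=2C_3$. By (23), if $\omega(r)\le f_0$ and $r\le\sigma_R/C_2$, then some $r'\in[2r,Rr]$ also has $\omega(r')\le f_0$.

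Let $0<r_1\le\sigma_R/C_2$. Start from $r\le r_1$ so small that $\omega(r)\le nr^2\le f_0$, and iterate until the radius first exceeds $r_1$. We reach a radius $r'\in(r_1,Rr_1]$ with $\omega(r')\le f_0$. Hence $N(Rr_1)\le f_0/r_1^2$. Letting $f_0$ decrease to $f[\nu]$ gives

$$
N(Rr_1)\le f[\nu]/r_1^2.
$$

*Step 4: conclusion.* The second-moment matrices of $\nu$ lie in $\mathcal C$. By Step 1 and Taylor's formula,

$$
\begin{aligned}
\kappa_0W[\nu]&\le\sum_i\int x^\top J_ix\,d\nu_i\le2f[\nu]+C\sum_i\int|x|^3d\nu_i\\
&\le2f[\nu]+CRr_1W[\nu]+Cf[\nu]/r_1^2 .
\end{aligned}
$$

Choose $r_1$, independently of $\nu$, so that $CRr_1\le\kappa_0/2$. This proves (2). ∎

**Proof of Proposition 16.** (i) Let $\nu\in\mathcal L$. By Assumption 1, the second moment of a coordinate is the same at every agent that keeps it. Integrate the hypothesis and use induction on $l$. Each of these moments is at most $Cf[\nu]$, which gives (2).

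(ii) One direction is Lemma 3(ii). For the other, the second-moment matrices $\Sigma_i$ of any $\nu\in\mathcal L$ form a family in $\mathcal C$. Therefore

$$
f[\nu]\ge c\sum_i\operatorname{tr}(J_i\Sigma_i)\ge c\kappa_0W[\nu].\qquad∎
$$
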